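\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\BP}{\mathbb B}
\newcommand{\BPC}{{\mathbb B^*}}
\newcommand{\Id}{{\rm I}}
\newcommand{\T}{{\rm T}}
\newcommand{\Fro}{{\mathbf F}}
\newcommand{\iu}{{\bf i}}
\newcommand{\e}{{\rm e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cE}{\mathcal E}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Prob}{Prob}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Global approximation of structured singular values\\ with few blocks of arbitrary size}
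\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient and power methods for the structured singular value $\mu$ of an $n\times n$ matrix return local optima. We show that the price of a global guarantee is exponential only in the number of blocks, whatever their sizes. For $F$ complex full blocks, a perturbation attaining $\mu$ within a factor $1+\eps$ is computed deterministically in $(F/\eps)^{O(F)}n^3$ operations in exact arithmetic. For the same structures, an explicit random initial value attains this accuracy with probability at least $(\eps/(F\log 3n))^{O(F)}$, so that polylogarithmically many matrix-vector products suffice for fixed $F$ and $\eps$. Repeated complex scalar blocks are covered by a randomized extension. Mixed real/complex structures are covered up to additive and backward errors $\eps\|M\|_2$. Under the randomized exponential time hypothesis, the exponent $O(F)$ has the optimal order, and the relative error guarantee cannot be extended to repeated real scalar blocks. The main tool reduces a system of $k$ quadratic inequalities that is solvable with a margin to systems in at most $3k^2$ unknowns, whose number is independent of $n$.
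\end{abstract}

\section{Introduction}

The structured singular value (SSV) $\mu$ \cite{Do82,PD93} is the reciprocal of the size of the smallest block diagonal perturbation that makes a feedback loop singular. It is the basic measure of robustness for linear systems with several independent sources of uncertainty. Each source contributes one block, which is either full or a multiple of the identity. There may be few sources even when the blocks are very large, as in models of fluid flows \cite{MBSH22}. We refer to \cite{NP26} for the place of the SSV among matrix nearness problems.

Computing $\mu$ is NP-hard, for real and for complex perturbations \cite{BYDM94,TO98}, and in practice it is enclosed between two bounds. The upper bound comes from a convex scaling problem. For $S$ repeated scalar blocks and $F$ complex full blocks it is exact when $2S+F\le3$ \cite{PD93,MSF97}, and for real matrices also when $S=0$ and $F\le5$ \cite{Tr20}. In general it can exceed $\mu$ by an arbitrarily large factor \cite{Tr00}. The lower bound comes from a local search, such as the power method of \cite{PFD88} or the gradient system of Guglielmi, Rehman and Kressner \cite{GRK16}. The latter authors point out that no criterion for global optimality is available, and they run their system from several initial values. This raises two questions. Which initial values, and how many, are needed to come close to the global optimum? How can one certify that this has happened?

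The known global methods are expensive for large blocks. Branch and bound \cite{NY97} subdivides the range of scalar parameters. Subdividing the range of a full block would take a time exponential in its order, even after restriction to rank one. For $F$ complex full blocks, the SSV is determined by systems of $F$ quadratic inequalities \cite{FT86}. The algebraic methods of Barvinok \cite{Ba93} and of Grigoriev and Pasechnik \cite{GP05} then apply; see also \cite{Bi16}. They are exact and need $n^{O(F)}$ operations. To our knowledge this is the best previous bound for general $F$, even for a fixed relative error. Nearly linear running times are known for some quadratic problems with an exact convex relaxation, such as the trust region problem \cite{HK16}.

In this paper the number of blocks is removed from the exponent of $n$. Let $0<\eps\le1/2$ and $b=S+F$. Operations are counted in exact arithmetic, as specified in Section~\ref{sec:fw}.
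\begin{itemize}
\item For $F$ complex full blocks, $(F/\eps)^{O(F)}n^3$ operations give a perturbation that attains $\mu$ within a factor $1+\eps$. The algorithm is deterministic, so it also certifies an upper bound (Theorem~\ref{th:full}).
\item For the same structures, a random scaling and one filtered Gaussian vector give such a perturbation with probability at least $(\eps/(F\log3n))^{O(F)}$. Restarting leads to a method that uses $(F\log(3n)/\eps)^{O(F)}$ matrix-vector products (Theorem~\ref{th:start}).
\item For every purely complex structure, a randomized algorithm achieves the factor $1+\eps$ in $(b/\eps)^{O(b)}n^4\log3n$ operations (Theorem~\ref{th:rep}).
\item For every mixed structure, including real full blocks, $(b/\eps)^{O(b)}n^3$ operations solve the global problem for a matrix $M$ up to additive and backward errors $\eps\|M\|_2$ (Theorem~\ref{th:mix}).
\item Under the randomized exponential time hypothesis, the exponent of $1/\eps$ must grow linearly in $F$ if the exponent of the input size is to stay bounded. Under the same hypothesis, no relative approximation with such a bounded exponent exists for repeated real scalar blocks (Theorem~\ref{th:hard}).
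\end{itemize}
No simplicity or genericity assumption is made. The constants in the exponents are large and have not been optimized, and we make no claim about practical speed.

Several ingredients have precedents. The study of quadratic inequalities through the inertia of their linear combinations is due to Agrachev; see \cite{AL12}. The principle that a continuous strategy can replace a constant one in a minimax problem is a form of Ky Fan's inequality \cite{Au79}. Matrix functions applied to random vectors are used in \cite{AK16} to solve convex relaxations. Our contribution is to construct a continuous strategy from a few leading eigenvectors, or from a few filtered random vectors, with estimates that depend at most logarithmically on $n$. This is what allows the nonconvex problem itself to be solved.

\subsection{Overview of the article}

Section~\ref{sec:fw} fixes the setting and outlines the approach. Section~\ref{sec:quad} contains the two main technical results, which concern general systems of quadratic inequalities. They are applied to complex perturbations in Section~\ref{sec:compl} and to mixed perturbations in Section~\ref{sec:mix}. Section~\ref{sec:hard} gives the lower bounds on the cost.

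\section{Framework}\label{sec:fw}

Let $M\in\C^{n\times n}$ and
\[
\BP=\big\{\diag(\delta_1\Id_{r_1},\dots,\delta_S\Id_{r_S},\Delta_1,\dots,\Delta_F)\big\},
\]
where each scalar $\delta_i$ and each square block $\Delta_j$ is declared real or complex. We write $\BPC$ if all of them are complex, and we put $b=S+F$. Vectors and matrices are partitioned conformally, with blocks $x_j$ and $M_{ij}$. From now on $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_\Fro$ the Frobenius norm, and $\rho$ the spectral radius. The SSV is
\[
\mu_\BP(M)=1\big/\min\{\|\Delta\|:\ \Delta\in\BP,\ \det(\Id-M\Delta)=0\},
\]
with the value $0$ if no such $\Delta$ exists. We omit the subscript when the structure is clear. In the complex case \cite{PD93},
\[
\mu(M)=\max\{\rho(M\Delta):\ \Delta\in\BPC,\ \|\Delta\|\le1\}.
\]
Throughout, $0<\eps\le1/2$ denotes the requested accuracy.

\begin{definition}
A matrix $\Delta\in\BPC$ is an \emph{$\eps$-extremizer} if $\|\Delta\|\le1$ and $(1+\eps)\rho(M\Delta)\ge\mu(M)$.
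\end{definition}

Except in Remark~\ref{rem:bit} and Section~\ref{sec:hard}, we count operations in exact arithmetic. As usual, an eigenvalue or singular value computation of order $n$ is charged $O(n^3)$ operations. This includes finding the roots of a polynomial of degree $n$. Randomized algorithms may draw uniform and Gaussian variables. Constants in $O(\cdot)$ are absolute unless stated otherwise.

\subsection{A motivating example}

For three complex blocks of order one and $K>1$, take
\[
M=\begin{pmatrix}1&0&0\\0&K&-K\\0&K&-K\end{pmatrix},\qquad
\rho\big(M\diag(\delta_1,\delta_2,\delta_3)\big)=\max\{|\delta_1|,\,K|\delta_2-\delta_3|\}.
\]
Then $\Delta=\Id$ is a local maximizer with value $1$. All its blocks have unit norm, and the largest eigenvalue is simple. Nevertheless $\mu(M)=2K$. A guarantee for a local method must therefore come from its initial values.

\subsection{A reformulation based on quadratic inequalities}

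In this subsection $S=0$ and all blocks are complex. For $x\ne0$ and $y=Mx$ put
\[
\varphi(x)=\min_{j:\,x_j\ne0}\frac{\|y_j\|}{\|x_j\|}.
\]
Let $\Delta(x)\in\BPC$ have the blocks $\varphi(x)\,x_jy_j^*/\|y_j\|^2$, with a zero block when $y_j=0$. Then $\|\Delta(x)\|\le1$ and $\Delta(x)Mx=\varphi(x)x$. Conversely, $\Delta Mx=\lambda x$ with $\|\Delta\|\le1$ implies $\varphi(x)\ge|\lambda|$. This gives the classical relations \cite{FT86,PD93}
\begin{equation}\label{eq:phi}
\rho(M\Delta(x))\ge\varphi(x),\qquad \mu(M)=\max_{x\ne0}\varphi(x).
\end{equation}

By a \emph{scaling} we mean a similarity transformation with a positive matrix $\diag(s_1\Id,\dots,s_F\Id)$. It leaves $\rho(M\Delta)$ unchanged for every $\Delta\in\BPC$. The next lemma, a crude block version of a cycle bound of Rump \cite{Ru03}, makes $\|M\|$ comparable to $\mu(M)$.

\begin{lemma}\label{lem:bal}
Let numbers $\|M_{ij}\|\le a_{ij}\le2\|M_{ij}\|$ be given. With $(2F)^{O(F)}$ operations one can either conclude that $\mu(M)=0$, or find $\gamma>0$ and a scaling after which
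\begin{equation}\label{eq:bal}
\gamma/(8F)\le\mu(M)\le\|M\|\le F\gamma .
\end{equation}
\end{lemma}

\begin{proof}
Consider the geometric means of the $a_{ij}$ along the cycles in $\{1,\dots,F\}$, including loops. If they all vanish, then $M$ is strictly block triangular after a permutation, and $\mu(M)=0$. Otherwise choose $\gamma$ between the largest mean and twice that number.

Let $s_i\ge1$ be the largest product of the weights $a_{i'j'}/\gamma$ along a walk starting at $i$, where the empty walk has product $1$. Removing a cycle does not decrease the product, so only simple paths need to be enumerated. We have $a_{ij}s_j/s_i\le\gamma$. Hence the scaled matrix with blocks $M_{ij}s_j/s_i$ has norm at most $F\gamma$.

Along some cycle $i\mapsto\pi(i)$, the numbers $\|M_{i,\pi(i)}\|$ have geometric mean $\gamma_0\ge\gamma/4$. To bound $\mu$ from below, we may rescale so that each of them equals $\gamma_0$. Choose unit vectors with $u_i^*M_{i,\pi(i)}v_{\pi(i)}=\gamma_0$. Put $x_j=\zeta_jv_j$ on the cycle and $x_j=0$ elsewhere, with $\zeta_j$ independent and uniform in the unit disk. Then $u_i^*(Mx)_i$ is the sum of $\gamma_0\zeta_{\pi(i)}$ and a variable independent of $\zeta_{\pi(i)}$. Its modulus is below $\gamma_0/(2F)$ with probability at most $1/(4F^2)$. Some outcome therefore has $\varphi(x)\ge\gamma_0/(2F)$.
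\end{proof}

\subsection{Overview of the proposed methodology}

By \eqref{eq:phi}, we look for a vector at which several quadratic forms $q_1,\dots,q_k$ are positive. Suppose that for each $t$ in the unit simplex we have a vector $w(t)$ with $\sum_jt_jq_j(w(t))>0$. In itself this only shows that the convex relaxation is feasible. If, however, $w(t)$ is continuous in $t$, a fixed point argument shows that one of the vectors $w(t)$ solves the system.

The leading eigenvector of $\sum_jt_jq_j$ need not admit a continuous choice. We therefore distinguish two regimes. Where this form has few positive eigenvalues, we project an unknown solution onto their eigenspace. Where it has many, a random combination of a few leading eigenvectors will do. The resulting field lies in small subspaces that can be computed without knowing the solution.

\section{Systems of quadratic inequalities}\label{sec:quad}

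All matrices in this section are real. Hermitian forms are included by identifying $\C^n$ with $\R^{2n}$.

\subsection{Admissible families}

Let $\cT=\{t\in\R^k:\ t_j\ge0,\ \sum_jt_j=1\}$, with the maximum norm. To obtain relative errors for $\mu$, we need to allow a nonlinear dependence on $t$.

\begin{definition}\label{def:adm}
Let $L\ge1$ and $0<\tau\le1/4$. Symmetric $n\times n$ matrices $Q_1(t),\dots,Q_k(t)$, $t\in\cT$, with sum $H(t)$ form an \emph{$(L,\tau)$-admissible family} if the following hold.
\begin{enumerate}
\item[(A1)] The functions $Q_j$ and $H$ are $L$-Lipschitz and have norm at most $1$.
\item[(A2)] $Q_j(t)$ is negative semidefinite whenever $t_j=0$.
\item[(A3)] There is an $L$-Lipschitz field of unit vectors $u(t)$ with $u(t)^\T H(t)u(t)\ge4\tau$.
\end{enumerate}
A \emph{solution} is a pair $(t,w)$ with $w^\T Q_j(t)w>0$ for all $j$.
\end{definition}

The field $u$ occurs only in the proofs and is not known to the algorithms. Let $\Pi^+(t)$ and $\Pi^-(t)$ be the spectral projectors of $H(t)$ for $[3\tau,1]$ and $[-1,2\tau]$.

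\begin{lemma}\label{lem:mass}
For an admissible family, $\|\Pi^+(t)u(t)\|^2\ge\tau$. Moreover, if $w\ne0$ and $\|\Pi^-(t)w\|\le\frac\tau2\|w\|$, then there is an index $j$ with
\begin{equation}\label{eq:label}
t_j>0\qquad\text{and}\qquad w^\T Q_j(t)w\ge\frac\tau k\|w\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $4\tau\le u^\T Hu\le3\tau+\|\Pi^+u\|^2$. For the second, let $\|w\|=1$. Then $w^\T Hw\ge2\tau(1-\tau^2/4)-\tau^2/4\ge\tau$. Hence some $j$ has $w^\T Q_jw\ge\tau/k$, and $t_j>0$ by (A2).
\end{proof}

Let $\cT_N=\{t\in\cT:\ Nt\in\mathbb Z^k\}$. We use the edgewise subdivision of $\cT$ \cite{EG00}. It is a triangulation with vertex set $\cT_N$ and $N^{k-1}$ cells of diameter at most $1/N$. Two vertices of one cell, possibly equal, are called \emph{neighbors}. For $N\ge k^2$ there are at most $N^k$ ordered pairs of neighbors.

We need two classical facts. Sperner's lemma states that if each vertex $t$ has a label $j$ with $t_j>0$, then some cell carries all $k$ labels. The Knaster--Kuratowski--Mazurkiewicz (KKM) lemma states that closed sets $C_1,\dots,C_k\subset\cT$ have a common point if each $t\in\cT$ lies in some $C_j$ with $t_j>0$.

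\subsection{Reduction to leading eigenvectors}

For a vertex $s$, let $\cE(s)$ be spanned by orthonormal eigenvectors for the $\min(3k,n)$ largest eigenvalues of $H(s)$. Ties are broken arbitrarily.

\begin{theorem}\label{th:det}
Consider an $(L,\tau)$-admissible family, and let $\Lambda=\lceil16kL/\tau\rceil$ and $N=\Lambda^7$. There are a cell with vertices $s_1,\dots,s_k\in\cT_N$ and a vector
\[
w\in\cE(s_1)+\dots+\cE(s_k)
\]
such that $(s_1,w)$ is a solution.
\end{theorem}

\begin{proof}
Put $h=L/N$ and $a=\Lambda^{-5}$. Call a vertex $s$ \emph{thin} if $\Pi^+(s)$ has rank at most $3k$, and \emph{thick} otherwise. At a thin vertex put $w_s=\Pi^+(s)u(s)$. At each thick vertex draw $w_s$ independently and uniformly from the unit ball of the $3k$-dimensional space $\cE(s)$. In both cases
\[
w_s\in\cE(s),\qquad \Pi^+(s)w_s=w_s,\qquad \|w_s\|\le1 .
\]
Let $w(t)=\sum_s\phi_s(t)w_s$ be the piecewise linear interpolant, where the $\phi_s(t)$ are the barycentric coordinates of $t$ in its cell.

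We first show that for some outcome $\|w(t)\|\ge a$ on all of $\cT$. Fix $t$, and let $\alpha$ be the total weight of the thick vertices. By Lemma~\ref{lem:mass}, a thin vertex $s$ of the cell satisfies $u(t)^\T w_s\ge\tau-h\ge\tau/2$. If $\alpha\le\tau/4$, it follows that
\[
\|w(t)\|\ge(1-\alpha)\tau/2-\alpha\ge\tau/8>2a .
\]
Otherwise some thick vertex $s$ has $\phi_s(t)\ge\tau/(4k)$. Given the other vectors, the event $\|w(t)\|\le2a$ confines $w_s$ to a ball of radius $8ka/\tau\le\Lambda^{-4}/2$. In either case this event has probability at most $(\Lambda^{-4}/2)^{3k}$.

In each cell take an $a$-net for the $1$-norm of the barycentric coordinates, with at most $(3/a)^k$ points. The probability that $\|w(t)\|\le2a$ at some net point is at most
\[
N^k(3/a)^k(\Lambda^{-4}/2)^{3k}=(3/8)^k<1 .
\]
Since $w$ is $1$-Lipschitz for that norm, the claim follows. Fix such an outcome.

If $s$ is a vertex of a cell containing $t$, the $\sin\Theta$ theorem \cite{DK70} gives
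\[
\|\Pi^-(t)\Pi^+(s)\|\le\|H(t)-H(s)\|/\tau\le h/\tau .
\]
Therefore
\[
\frac{\|\Pi^-(t)w(t)\|}{\|w(t)\|}\le\frac h{\tau a}=\frac L{\tau\Lambda^2}\le\frac\tau2 .
\]
By Lemma~\ref{lem:mass}, the sets $C_j=\{t:\ w(t)^\T Q_j(t)w(t)\ge\frac\tau k\|w(t)\|^2\}$ satisfy the hypothesis of the KKM lemma. Let $t$ be a common point, and take a cell containing it. As $h<\tau/k$, the pair $(s,w(t))$ is a solution for each vertex $s$ of this cell.
\end{proof}

Neither the number of cells nor the bound $3k^2$ on the dimension of the subspaces depends on $n$. To search the subspaces we use \cite[Theorem~1.2]{GP05}: for a quadratic map $q:\R^d\to\R^k$ and a polynomial $\pi$ of degree $m$, one can compute with $(md)^{O(k)}$ arithmetic operations a finite set meeting each connected component of $\{\pi\circ q=0\}$. Its points are given as rational functions of the roots of univariate polynomials of degree $(md)^{O(k)}$.

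\begin{corollary}\label{cor:det}
A solution of an $(L,\tau)$-admissible family can be computed deterministically with $(kL/\tau)^{O(k)}$ evaluations of the family and $(kL/\tau)^{O(k)}n^3$ further operations.
\end{corollary}

\begin{proof}
For each cell, restrict the forms $Q_j(s_1)$ to the subspace in Theorem~\ref{th:det}. This gives forms $q_j(c)$ in at most $3k^2$ variables. By homogeneity, they are simultaneously positive somewhere if and only if $\sum_j(q_j(c)-1-v_j^2)^2=0$ has a real solution $(c,v)$. The cited theorem decides this, and finds a solution, with $(2k)^{O(k)}$ operations.
\end{proof}

If (A3) is not known to hold, the same procedure either returns a solution or proves that (A3) fails.

\subsection{Filtered random vectors}

The search can be replaced by a single random draw. For an integer $p\ge2$ define
\begin{equation}\label{eq:f}
f(\lambda)=\frac{(2+\lambda)^p}{(2+\lambda)^p+(2+3\tau)^p},\qquad -1\le\lambda\le1 .
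\end{equation}
Below the threshold $3\tau$ this filter behaves like $p$ steps of a shifted power method. Above the threshold it saturates, so that the leading eigenvector does not suppress the following ones. The function $f$ is increasing, and
\begin{equation}\label{eq:fprop}
0<f<1,\qquad f'\le pf,\qquad f(3\tau)=\tfrac12,\qquad f(2\tau)\le\e^{-p\tau/3}.
\end{equation}

\begin{lemma}\label{lem:lip}
Symmetric matrices $H,H'$ of norm at most $1$ satisfy
\begin{align}
\|f(H)-f(H')\|&\le p^2\|H-H'\|,\label{eq:lip2}\\
\|f(H)-f(H')\|_\Fro&\le p\,\|H-H'\|\,\big(\|f(H)\|_\Fro+\|f(H')\|_\Fro\big).\label{eq:lipF}
\end{align}
\end{lemma}

\begin{proof}
The matrix $K=(2\Id+H)/(2+3\tau)$ is positive definite, and
\begin{equation}\label{eq:pf}
f(H)=\Id-(\Id+K^p)^{-1}=\Id+\frac1p\sum_{\zeta^p=-1}\zeta\,(K-\zeta\Id)^{-1}.
\end{equation}
Each $\zeta$ has distance at least $\sin(\pi/p)\ge2/p$ from the positive real axis. The resolvent identity now gives \eqref{eq:lip2}.

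Let $(\lambda_i,v_i)$ and $(\lambda_j',v_j')$ be orthonormal eigensystems of $H$ and $H'$. By \eqref{eq:fprop},
\begin{align*}
\|f(H)-f(H')\|_\Fro^2&=\sum_{i,j}|f(\lambda_i)-f(\lambda_j')|^2\,|v_i^\T v_j'|^2\\
&\le p^2\sum_{i,j}\big(f(\lambda_i)^2+f(\lambda_j')^2\big)\,|v_i^\T(H-H')v_j'|^2 .
\end{align*}
Summing the last factor over either index gives at most $\|H-H'\|^2$. This proves \eqref{eq:lipF}.
\end{proof}

\begin{theorem}\label{th:rand}
There is an absolute constant $C_0$ with the following property. Consider an $(L,\tau)$-admissible family, and put
\[
\Lambda=\lceil C_0kL\tau^{-1}\log3n\rceil,\qquad N=\Lambda^{10},\qquad p=\lceil3\tau^{-1}\log(nN)\rceil .
\]
Draw $t$ uniformly from $\cT_N$ and, independently, a standard Gaussian vector $g\in\R^n$. With probability at least $N^{-10k}$, we have $\|g\|\le N\sqrt n$ and $(t,w)$ is a solution for every $w$ with
\[
\|w-f(H(t))g\|\le N^{-2}.
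\]
\end{theorem}

\begin{proof}
We realize $g$ as $Gc$, where $G$ is an $n\times8k$ standard Gaussian matrix and $c$ is an independent uniform unit vector in $\R^{8k}$. We will show that for most $G$ there are a vertex $t$ and a cap of vectors $c$ that succeed.

\emph{Step 1: parameters.} Put
\[
h=\frac{p^2L}N,\qquad R=10\sqrt{k\log N},\qquad \beta=\frac{\sqrt\tau}{2N^{1/4}},\qquad
\theta=\frac{48R^3h}{\beta^2}=\frac{192R^3p^2L}{\tau\sqrt N}.
\]
Since $k^{5/2}L\tau^{-4}(\log3n)^2\le\Lambda^4$, we have $k\theta/\tau=O\big((\log\Lambda)^{7/2}/\Lambda\big)$. For $C_0$ large enough we therefore have
\begin{equation}\label{eq:par}
\frac1N\le h\le\theta\le\frac\tau{10k},\qquad \frac R{N\beta}\le\frac\tau2,\qquad \beta\ge\frac2N,\qquad R\le N .
\end{equation}
For $t\in\cT_N$ write
\[
W_t=f(H(t)),\qquad \omega_t=\|W_t\|_\Fro,\qquad z_t=W_tu(t),\qquad \hat z_t=z_t/\|z_t\| .
\]
Lemma~\ref{lem:mass} and \eqref{eq:fprop} give $\|z_t\|\ge\sqrt\tau/2$. For neighbors $s,t$, Lemma~\ref{lem:lip} gives $\|W_t-W_s\|_\Fro\le h(\omega_t+\omega_s)$. As $h\le1/3$, this implies $\omega_t\le2\omega_s$. Using also \eqref{eq:lip2}, we obtain
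\begin{equation}\label{eq:nb}
\|W_t-W_s\|_\Fro\le3h\omega_s,\qquad \|z_t-z_s\|\le2h .
\end{equation}

\emph{Step 2: a good event for $G$.} Let $B$ be a fixed matrix and $g'$ a standard Gaussian vector. The Gaussian concentration and Poincar\'e inequalities \cite{BLM13} give
\begin{align*}
\Prob\big(\|BG\|_\Fro>R\|B\|_\Fro\big)&\le\e^{-(R-\sqrt{8k})^2/2},\\
\Prob\big(\|Bg'\|<\|B\|_\Fro-R\|B\|\big)&\le\e^{-(R-1)^2/2}.
\end{align*}
Both bounds are at most $N^{-2k}$. Also $\Prob(\|G^\T\hat z_t\|\le N^{-1/4})\le N^{-2k}$, since this event requires all $8k$ independent coordinates to have modulus at most $N^{-1/4}$.

Define
\[
c_t=G^\T z_t/\|G^\T z_t\|,\qquad w_t=W_tGc_t,\qquad P_t=\Id-\hat z_t\hat z_t^\T .
\]
The matrix $P_tG$ is independent of $c_t$, so $P_tGc_t$ has the distribution of $P_tg'$. A union bound shows that, with probability at least $1-7N^{-k}\ge1/2$, the following hold for all neighbors $s,t$:
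\begin{gather}
\|BG\|_\Fro\le R\|B\|_\Fro\quad\text{for }B=\Id,\ W_t,\ W_t-W_s,\ \hat z_t^\T,\ (z_t-z_s)^\T,\label{eq:E1}\\
\|G^\T z_t\|\ge\beta,\qquad \|W_tP_tGc_t\|\ge\omega_t-1-R .\label{eq:E2}
\end{gather}
Fix such a matrix $G$.

\emph{Step 3: the vectors $w_t$ vary slowly.} We have $\|w_t\|\ge u(t)^\T w_t=\|G^\T z_t\|\ge\beta$. From $Gc_t=P_tGc_t+\|G^\T\hat z_t\|\hat z_t$ we also get $\|w_t\|\ge\omega_t-3R$. Use the first bound if $\omega_t\le6R$ and the second otherwise. This yields
\begin{equation}\label{eq:low}
\|w_t\|\ge\beta\omega_t/(6R).
\end{equation}
For neighbors $s,t$, relations \eqref{eq:nb}--\eqref{eq:E2} give $\|c_t-c_s\|\le4Rh/\beta$. Hence every unit vector $c$ with $\|c-c_t\|\le h$ satisfies
\begin{equation}\label{eq:slow}
\begin{aligned}
\|W_tGc-w_s\|&\le\|(W_t-W_s)G\|+\|W_sG\|\,\|c-c_s\|\\
&\le3Rh\omega_s+R\omega_s(h+4Rh/\beta)\le8R^2h\omega_s/\beta\le\theta\|w_s\| ,
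\end{aligned}
\end{equation}
where the last step uses \eqref{eq:low}.

\emph{Step 4: Sperner's lemma.} By \eqref{eq:fprop} and \eqref{eq:par},
\[
\|\Pi^-(t)w_t\|\le\e^{-p\tau/3}R\sqrt n\le R/N\le\tfrac\tau2\|w_t\| .
\]
So each vertex $t$ can be labeled by an index $j$ that satisfies \eqref{eq:label} for $w=w_t$. Take a cell carrying all labels, a vertex $t$ of this cell, and a unit vector $c$ with $\|c-c_t\|\le h$. Put $v=W_tGc$.

Given $j$, let $s$ be the vertex of the cell with label $j$. By \eqref{eq:slow}, the normalizations of $v$ and $w_s$ differ by at most $2\theta$. Therefore
\[
\frac{v^\T Q_j(t)v}{\|v\|^2}\ge\frac\tau k-4\theta-h\ge\frac\tau{2k}\ge\frac5N .
\]
Moreover $\|v\|\ge\beta/2\ge1/N$. A change of $v$ by at most $N^{-2}$ thus changes these quotients by at most $4/N$, and they stay positive. Also $\|Gc\|\le R\sqrt n\le N\sqrt n$.

Finally, the unit sphere of $\R^{8k}$ is covered by $(3/h)^{8k}$ caps of radius $h$, so each cap has measure at least $(3N)^{-8k}$. The probability of success is at least $\frac12N^{-k}(3N)^{-8k}\ge N^{-10k}$.
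\end{proof}

\begin{remark}\label{rem:mv}
The matrices $K-\zeta\Id$ in \eqref{eq:pf} have singular values in $[2/p,3]$. Chebyshev iteration for their normal equations therefore computes $f(H)g$ to the accuracy required in Theorem~\ref{th:rand} with $O(p^2\log(nN))$ products of $H$ with a vector. Each product is accompanied by $O(n)$ further operations.
\end{remark}

\subsection{Optimization of several quadratic forms}

\begin{corollary}\label{cor:qp}
Let $A_1,\dots,A_k$ be symmetric $n\times n$ matrices of norm at most $1$, and let
\[
v^*=\max_{\|x\|=1}\ \min_j\ x^\T A_jx .
\]
A unit vector with $\min_jx^\T A_jx\ge v^*-\eps$ can be computed deterministically in $(k/\eps)^{O(k)}n^3$ operations. It can also be computed, with probability at least $3/4$, from $(k\log(3n)/\eps)^{O(k)}$ matrix-vector products and $n$ times as many further operations.
\end{corollary}

\begin{proof}
Let $c$ run through the multiples of $\eps/2$ in $[-2,1]$, and put $Q_j(t)=t_j(A_j-c\Id)/3$. One of these values lies in $[v^*-\eps,v^*-\eps/2]$. For it the family is $(k,\eps/24)$-admissible, with $u$ a constant maximizer. Any solution has $w^\T A_jw>c\|w\|^2$ for all $j$. For each $c$ apply Corollary~\ref{cor:det}, or repeat the draw of Theorem~\ref{th:rand} $2N^{10k}$ times, and keep the best normalized vector.
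\end{proof}

\section{Purely complex perturbations}\label{sec:compl}

\subsection{Full blocks}\label{sec:full}

Let $S=0$. Corollary~\ref{cor:qp} does not directly give the desired bound for $\mu$. The blocks of a maximizer in \eqref{eq:phi} may have very different norms, and an additive error can overwhelm the small ones. We first show that ratios exponential in $F$ suffice, and then cover this range on a logarithmic scale.

Let $A$ satisfy $\|A\|\le\kappa$ with $\kappa\ge1$, and let $0<\eta\le1$. Put
\[
\vartheta=\frac\eta{2\kappa F},\qquad \ell=\big\lceil\log_2(2\vartheta^{-F})\big\rceil .
\]
For a nonempty set $J$ of blocks, let $A_J$ be the corresponding principal submatrix.

\begin{lemma}\label{lem:trunc}
If $\mu(A)\ge1+\eta$, there are a nonempty set $J$ and a vector $\xi$ such that
\[
\vartheta^{F-1}\le\|\xi_j\|\le1,\qquad \|(A_J\xi)_j\|\ge(1+\eta/2)\|\xi_j\|\qquad(j\in J).
\]
\end{lemma}

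\begin{proof}
By \eqref{eq:phi} there is $x$ with $\max_j\|x_j\|=1$ and $\|(Ax)_j\|\ge(1+\eta)\|x_j\|$ for all $j$. At most $F-1$ block norms are smaller than $1$. Hence one of the intervals $[\vartheta^{i+1},\vartheta^i)$, $0\le i<F$, contains none of them. Let $J=\{j:\|x_j\|\ge\vartheta^i\}$, and let $\xi$ be the restriction of $x$ to $J$. Discarding the other blocks changes $Ax$ by at most $\kappa F\vartheta^{i+1}=\eta\vartheta^i/2$. This is at most $\eta\|\xi_j\|/2$ for each $j\in J$.
\end{proof}

Given $J$, number its blocks $1,\dots,k$, and let $E_j$ be the coordinate projector onto the $j$th one. For $t\in\cT$ define
\[
d_j(t)=\big(1+\min(kt_j,1)\big)^\ell,\qquad D(t)=\sum_jd_j(t)E_j,\qquad
V(t)=\begin{pmatrix}D(t)A_J\\D(t)\end{pmatrix}.
\]
Let $P(t)$ be the orthogonal projector onto the range of $V(t)$, which is the graph of the scaled matrix $DA_JD^{-1}$. Our family is
\begin{equation}\label{eq:fam}
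Q_j(t)=P(t)\begin{pmatrix}(1-d_j(t)^{-2})E_j&0\\0&-E_j\end{pmatrix}P(t),\qquad j=1,\dots,k .
\end{equation}
It acts on a real space of dimension at most $4n$.

\begin{lemma}\label{lem:fam}
\begin{enumerate}
\item[(i)] Let $(t,w)$ be a solution of \eqref{eq:fam}, and define $x$ by $V(t)x=P(t)w$. Then $x\ne0$ and $\|(A_Jx)_j\|>\|x_j\|$ for all $j\in J$.
\item[(ii)] If $\mu(A)\ge1+\eta$, then \eqref{eq:fam} is $(4F\ell,\eta/16)$-admissible for some $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $w^*Q_jw=(d_j^2-1)\|(A_Jx)_j\|^2-d_j^2\|x_j\|^2$.

For (ii), take $J$ and $\xi$ from Lemma~\ref{lem:trunc}, and put $u(t)=V(t)\xi/\|V(t)\xi\|$. The norm bounds in (A1) are clear. Condition (A2) holds because $d_j=1$ when $t_j=0$.

Move along a segment of $\cT$ at unit speed. Except at finitely many points, $\dot V=\Xi V$ with a real diagonal matrix $\Xi$ of norm at most $k\ell$. Consequently
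\[
\dot P=(\Id-P)\Xi P+P\Xi(\Id-P),\qquad \dot u=(\Id-uu^*)\Xi u,
\]
and both have norm at most $k\ell$. The derivative of $d_j^{-2}$ has modulus at most $2k\ell$. Thus $Q_j$, $H$ and $u$ are $4F\ell$-Lipschitz.

With $y=A_J\xi$ we have
\[
u^*Hu=\frac{\|Dy\|^2-\|D\xi\|^2}{\|Dy\|^2+\|D\xi\|^2}-\frac{\|y\|^2}{\|Dy\|^2+\|D\xi\|^2}.
\]
Since $\|Dy\|^2\ge(1+\eta)\|D\xi\|^2$, the first quotient is at least $\eta/3$. Some $t_j$ is at least $1/k$, so that $\|D\xi\|\ge2^\ell\vartheta^{F-1}\ge2/\vartheta$. As $\|y\|^2\le\kappa^2F$, the second quotient is at most $\kappa^2F\vartheta^2/4\le\eta/12$. Hence $u^*Hu\ge\eta/4$.
\end{proof}

\begin{theorem}\label{th:full}
For $F$ complex full blocks of arbitrary sizes and no repeated scalar blocks, an $\eps$-extremizer can be computed deterministically in $(F/\eps)^{O(F)}n^3$ operations.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:bal}. If $\mu(M)=0$, return $\Delta=0$. Otherwise assume \eqref{eq:bal}, put $\eta=\eps/3$ and $\kappa=16F^2$, and consider the $O(\eps^{-1}\log2F)$ levels
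\begin{equation}\label{eq:lev}
r=F\gamma(1+\eta)^{-i}\ge\gamma/(16F),\qquad i=0,1,\dots .
\end{equation}
Each has $\|M/r\|\le\kappa$, and one of them satisfies $(1+\eta)r\le\mu(M)\le(1+\eta)^2r$.

For each level and each $J$, apply Corollary~\ref{cor:det} to \eqref{eq:fam} with $A=M/r$. By Lemma~\ref{lem:fam}, the right level and the right $J$ give a vector $x$, extended by zero outside $J$, with
\[
\varphi(x)>r\ge\mu(M)/(1+\eps).
\]
Return $\Delta(x)$ for the vector found with the largest value of $\varphi$. The cost bound follows from $\ell=O(F\log(F/\eps))$.
\end{proof}

\begin{remark}
The proof contains a criterion for approximate global optimality. Suppose that \eqref{eq:bal} holds, that a local method has produced a value $\rho_0\ge\gamma/(16F)$, and put $r=(1+\eta)\rho_0$. There is an explicit list of $(2F/\eta)^{O(F)}$ systems, each consisting of at most $F$ quadratic inequalities in at most $3F^2$ real unknowns. A solution of any of them gives a perturbation with value greater than $r$. If none is solvable, then $\mu(M)<(1+\eta)^2\rho_0$.
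\end{remark}

\subsection{Choice of the initial value matrix}

We keep $S=0$, $\eta=\eps/3$ and $\kappa=16F^2$. The numbers $N$ and $p$ are those of Theorem~\ref{th:rand} for the family \eqref{eq:fam}, with $L=4F\ell$ and $\tau=\eta/16$.

\begin{algo}[random initial value]\label{alg}
Let $M$ satisfy \eqref{eq:bal}.
\begin{enumerate}
\item Draw a level $r$ from \eqref{eq:lev} and a nonempty set $J$ of blocks, both uniformly. Put $A=M/r$.
\item Draw $t$ uniformly from $\cT_N$, draw a standard Gaussian vector $g$, and form $w=f(H(t))g$.
\item Solve the least squares problem $\min_x\|V(t)x-w\|$, and extend $x$ by zero. Return $\Delta(x)$, or $0$ if $x=0$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{th:start}
Consider $F$ complex full blocks and no repeated scalar blocks.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg} returns an $\eps$-extremizer with probability at least $(\eps/(F\log3n))^{O(F)}$.
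\item[(ii)] For every $M$, an $\eps$-extremizer, with blocks of rank at most one in factored form, can be computed with probability at least $3/4$ from $(F\log(3n)/\eps)^{O(F)}$ products of $M$ or $M^*$ with a vector and $n$ times as many further operations.
\end{enumerate}
\end{theorem}

\begin{proof}
Step 1 selects the right level and the right $J$ with probability at least $2^{-F}/O(\eps^{-1}\log2F)$. Given this, Theorem~\ref{th:rand} and Lemma~\ref{lem:fam} show that $\varphi(x)>r\ge\mu(M)/(1+\eps)$ with probability at least $N^{-10F}$. Since $N=(F\log(3n)/\eps)^{O(1)}$, part (i) follows.

For (ii), the numbers $a_{ij}$ in Lemma~\ref{lem:bal} are obtained, with probability at least $0.99$, from $O(\log3nF)$ steps of the power method with a random start for each $M_{ij}^*M_{ij}$ \cite{KW92}. We then repeat Algorithm~\ref{alg} and keep the vector with the largest value of $\varphi$. It remains to bound the cost of one run.

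The spectrum of $V^*V$ lies in $[1,\chi]$, where $\chi=4^\ell(1+\kappa^2)=(F/\eps)^{O(F)}$. For $0<\sigma\le1/2$, Chebyshev iteration gives a real polynomial $\psi$ of degree $O(\sqrt\chi\log(1/\sigma))$ such that $\widetilde P=V\psi(V^*V)V^*$ satisfies $\|\widetilde P-P\|\le\sigma$. Replace $P$ by $\widetilde P$ in $H$, and evaluate the filter as in Remark~\ref{rem:mv}. Call the result $\widetilde w$, and put $\widetilde x=\psi(V^*V)V^*\widetilde w$.

The proof of \eqref{eq:lip2} only uses that $K$ is positive definite, so it applies to this small perturbation of $H$. If $\|g\|\le N\sqrt n$, a choice $\sigma=(nN)^{-O(1)}$ therefore gives $\|V\widetilde x-Pw\|\le N^{-2}$. The vector $V\widetilde x+(\Id-P)w$ is then within $N^{-2}$ of $w$. By Theorem~\ref{th:rand} and Lemma~\ref{lem:fam}(i), the probability bound proved for $x$ also holds for $\widetilde x$. One run uses $\sqrt\chi\,(p\log(nN))^{O(1)}$ products, which proves (ii).
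\end{proof}

\begin{remark}\label{rem:bit}
For rational data this method also runs on a probabilistic Turing machine. The numbers $a_{ij}$ and $\gamma$ can be chosen rational. By the tolerance in Theorem~\ref{th:rand}, $g$ can be rounded to multiples of $(nN)^{-3}$. All remaining steps, including the evaluation of $\varphi(x)^2$, are rational matrix computations. Since $(\log x)^m\le m^mx$ for $x\ge1$, the bit cost is $(F/\eps)^{O(F)}$ times a polynomial of fixed degree in the length of the input.
\end{remark}

\subsection{Repeated scalar blocks}

A repeated scalar block is not described by a bounded number of quadratic inequalities of the kind used above, so we sample its phase instead. The spectral radius is not Lipschitz continuous, and we rely on Vesentini's theorem \cite{Ve68}: if $B(z)$ is a holomorphic matrix function, then $\log\rho(B(z))$ is subharmonic. The following lemma is an elementary inequality of Remez type; compare \cite{ELS94}.

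\begin{lemma}\label{lem:remez}
Let $0<a\le1/2$ and $\eta>0$. Let $v$ be subharmonic near the disk $|z|\le1+a$, with $m=\max_{|z|\le1}v(z)$ finite. If $v\le m+\eta/5$ for $|z|\le1+a$, then $v>m-\eta$ on a subset of the unit circle of normalized measure at least $a/16$.
\end{lemma}

\begin{proof}
By the maximum principle we may assume $v(1)=m=0$. Suppose that the measure is smaller than $a/16$. Consider $z=1+a\e^{\iu\phi}$ with $\cos\phi\le-1/2$. Then $|z|^2\le1-a+a^2\le1-a/2$, so $1-|z|\ge a/4$ and the Poisson kernel at $z$ is at most $8/a$. It follows that $v(z)\le-\eta/2$. These points form one third of the circle $|z-1|=a$. The mean of $v$ over this circle is thus at most $-\eta/6+2\eta/15<0=v(1)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:phase}
Let $0<\eta\le1$ and $\nu=\max_{|\delta_i|\le1}\rho(X_0+\sum_{i=1}^S\delta_iX_i)$, for square matrices $X_i$ of any common order. If the $\delta_i$ are independent and uniform on the unit circle, then $\rho(X_0+\sum_i\delta_iX_i)\ge\e^{-S\eta}\nu$ with probability at least $(\eta/80)^S$.
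\end{lemma}

\begin{proof}
Assume $\nu>0$. For $S=1$ put $v(z)=\log\rho(X_0+zX_1)$. The maximum principle in the variable $1/z$, applied to $\log\rho(X_0/z+X_1)$, gives $v(z)\le\log\nu+\log|z|$ for $|z|\ge1$. Lemma~\ref{lem:remez} therefore applies with $a=\eta/5$.

For general $S$, draw the phases one at a time. At each step fix the later variables at a maximizer and use the case $S=1$. With conditional probability at least $\eta/80$, the maximum over the variables not yet drawn decreases by at most the factor $\e^{-\eta}$.
\end{proof}

\begin{remark}
The gradient system of \cite{GRK16} evolves perturbations whose blocks all have unit norm. To obtain such an initial value from Algorithm~\ref{alg}, normalize the nonzero blocks of $\Delta(x)$, replace the zero blocks by rank-one matrices of unit norm, and multiply each block by an independent random phase. By Lemma~\ref{lem:phase}, the result $\Delta_0$ satisfies $\rho(M\Delta_0)\ge\e^{-\eps}\varphi(x)$ with probability at least $(\eps/80)^F$. The monotonicity theorem of \cite{GRK16} preserves this bound along the flow as long as the eigenvalue followed remains simple.
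\end{remark}

\begin{theorem}\label{th:rep}
For every purely complex structure with $b$ blocks, an $\eps$-extremizer can be computed with probability at least $3/4$ in $(b/\eps)^{O(b)}n^4\log3n$ operations.
\end{theorem}

\begin{proof}
We may assume $S\ge1$ and $\mu=\mu(M)>0$. Put $\eta=\eps/(2S+6)$. Let $\Delta_*$ be a maximizer of $\rho(M\Delta)$ on the unit ball of $\BPC$, and let $\Gamma_*$ collect its full blocks. We describe one trial.

\emph{Step 1: the level.} Draw a standard complex Gaussian element $Z$ of $\BPC$, for the Frobenius inner product, and put $r_0=\rho(MZ)/\|Z\|\le\mu$. Write $Z=\zeta\Delta_*/\|\Delta_*\|_\Fro+Z'$, where $Z'$ is independent of the standard complex Gaussian scalar $\zeta$. The law of $Z'$ is invariant under multiplication by a phase. Averaging over this phase and using subharmonicity, we get
\[
\mathbb E\log\rho(MZ)\ge\log\mu-\log\|\Delta_*\|_\Fro+\mathbb E\log|\zeta|\ge\log\mu-\tfrac12\log n-1 .
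\]
Also $\mathbb E\log\|Z\|\le\log n$. Markov's inequality, applied to $\log(\mu/r_0)\ge0$, shows that $\mu\le\e^2n^3r_0$ with probability at least $1/2$.

Now put $r=r_0\e^{i\eta}$, where the integer $i$ is uniform between $-S-1$ and $(2+3\log n)/\eta$. With probability at least $\eta/O(\log3n)$,
\begin{equation}\label{eq:r}
\e^{-(S+1)\eta}\mu\le r\le\e^{-S\eta}\mu .
\end{equation}

\emph{Step 2: the phases.} Draw $\Theta=\diag(\delta_1\Id_{r_1},\dots,\delta_S\Id_{r_S})$ with independent uniform phases. Given \eqref{eq:r}, Lemma~\ref{lem:phase} shows that with probability at least $(\eta/80)^S$ the matrix $M\diag(\Theta,\Gamma_*)$ has an eigenvalue $\lambda_0$ with $|\lambda_0|\ge r$. Assume that this happens.

For the rest of the proof, partition $M$ into $2\times2$ blocks according to the scalar part and the full part. If $\rho(M_{11}\Theta)\ge\e^{-\eta}r$, then $\diag(\Theta,0)$ is an $\eps$-extremizer, and we return it. This covers $F=0$. Otherwise the eigenvalues $\alpha_1,\dots,\alpha_d$ of $M_{11}\Theta/r$ satisfy $|\alpha_i|<\e^{-\eta}\le1-\eta/2$.

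\emph{Step 3: elimination of the scalar blocks.} For $|z|\le\e^\eta$ define
\[
M(z)=M_{22}+M_{21}(z\Theta/r)(\Id-zM_{11}\Theta/r)^{-1}M_{12}.
\]
By taking a Schur complement, $\Id-M\diag(z\Theta/r,\Gamma)$ is singular if and only if $\Id-M(z)\Gamma$ is singular. The choice $z=r/\lambda_0$, $\Gamma=\Gamma_*/\lambda_0$ shows that $v(z)=\log\rho(M(z)\Gamma_*)$ has a maximum $m\ge\log r$ on the closed unit disk.

Let $B(z)=\prod_i(z-\overline\alpha_i)/(1-\alpha_iz)$, which has modulus one on the unit circle. The function $M(z)\prod_i(1-\alpha_iz)$ is a polynomial of degree at most $d$. Hence $M(z)/B(z)$ is holomorphic for $|z|\ge1$, including infinity. By the maximum principle, $v(z)\le m+\log|B(z)|$ for $1\le|z|\le\e^\eta$.

Put $a=\eta^2/(120n)$. For $1\le|z|\le1+a$ we have $|1-\alpha_iz|\ge(1-|\alpha_i|)/2$, and so
\[
\Big|\frac{z-\overline\alpha_i}{1-\alpha_iz}\Big|^2=1+\frac{(|z|^2-1)(1-|\alpha_i|^2)}{|1-\alpha_iz|^2}\le1+\frac{48a}\eta .
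\]
Thus $\log|B(z)|\le24na/\eta=\eta/5$. Draw $z$ uniformly from the unit circle. By Lemma~\ref{lem:remez}, with probability at least $a/16$ the SSV of $M(z)$ for the full blocks is at least $\e^{-\eta}r$.

In that case Theorem~\ref{th:full}, with accuracy $\eta$, gives $\Gamma$ with $\|\Gamma\|\le1$ and an eigenvalue $\lambda$ of $M(z)\Gamma$ with $|\lambda|\ge\e^{-2\eta}r$. Put $\Delta=\diag(z\Theta/r,\Gamma/\lambda)$. Then $\Id-M\Delta$ is singular and
\[
\|\Delta\|\le\e^{2\eta}/r\le\e^{(S+3)\eta}/\mu\le(1+\eps)/\mu .
\]
So $\Delta/\|\Delta\|$ is an $\eps$-extremizer, and we return it.

A trial in which some step is undefined returns $0$. Each trial costs $(b/\eps)^{O(b)}n^3$ operations and succeeds with probability at least $(\eps/b)^{O(b)}/(n\log3n)$. Repeat the trials and keep the output with the largest value of $\rho(M\Delta)$.
\end{proof}

\section{General complex/real perturbations}\label{sec:mix}

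We now allow every block to be real or complex. The SSV can then be discontinuous in $M$. For example, with one real block of order one, $\mu(1)=1$, whereas $\mu(1+\iu\sigma)=0$ for real $\sigma\ne0$. We therefore allow a small backward error. Theorem~\ref{th:hard}(ii) shows that a relative error bound cannot be expected.

\begin{theorem}\label{th:mix}
For every structure $\BP$ with $b$ blocks, a deterministic algorithm computes in $(b/\eps)^{O(b)}n^3$ operations a number $\nu\ge0$ and a matrix $\widetilde M$ such that
\[
\|\widetilde M-M\|\le\eps\|M\|,\qquad \mu_\BP(M)-\eps\|M\|\le\nu\le\mu_\BP(\widetilde M).
\]
If $\nu>0$, it also returns $\Delta\in\BP$ with $\|\Delta\|\le1/\nu$ and $\det(\Id-\widetilde M\Delta)=0$.
\end{theorem}

\begin{proof}
We may assume $\|M\|=1$. Put $\theta=\eps^4/(32b)$. We test each multiple $r$ of $\eps$ in $(0,1]$.

For $x\in\C^n$ write $y=Mx$. For a real full block put
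\[
X_j=(\Re x_j,\ \Im x_j),\qquad Y_j=(\Re y_j,\ \Im y_j),\qquad C_j(x)=Y_j^\T Y_j-r^2X_j^\T X_j\in\R^{2\times2}.
\]
For each scalar block choose $\hat\delta_i$ from a $\theta$-net of the unit disk or of $[-1,1]$, according to its type. For each real full block choose $\widehat C_j$ from a $\theta$-net of the positive semidefinite $2\times2$ matrices of norm at most $1$. There are $(b/\eps)^{O(b)}$ joint choices. Each defines at most $6b$ real quadratic forms in $x$, of norm at most $4$:
\begin{align*}
&-\|rx_i-\hat\delta_iy_i\|^2&&\text{for scalar blocks,}\\
&\|y_j\|^2-r^2\|x_j\|^2&&\text{for complex full blocks,}\\
&\pm\big(C_j(x)-\|x\|^2\widehat C_j\big)_{lm},\quad1\le l\le m\le2,&&\text{for real full blocks.}
\end{align*}
By Corollary~\ref{cor:qp}, we can maximize their minimum over the unit sphere with error at most $\theta$. The level $r$ \emph{passes} if, for some choice, all forms are at least $-2\theta$ at the computed unit vector.

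Suppose that $\mu_\BP(M)\ge r$. Then $\Gamma Mx=rx$ for some unit vector $x$ and some $\Gamma\in\BP$ with $\|\Gamma\|\le1$. For a real full block this means $rX_j=\Gamma_jY_j$, so $C_j(x)$ is positive semidefinite with norm at most $1$. For the nearest net points, all forms are at least $-\theta$ at $x$. Hence $r$ passes.

Conversely, let $r$ pass with the unit vector $x$. We construct $\Gamma\in\BP$, $\|\Gamma\|\le1$, with $\|rx_j-\Gamma_jy_j\|^2\le8\theta$ for every block. For a scalar block take $\hat\delta_i\Id$. For a complex full block, $r\|x_j\|\le\|y_j\|+\sqrt{2\theta}$, and a contraction of rank at most one suffices. For a real full block, $C_j(x)\succeq-4\theta\Id$, that is,
\[
r^2X_j^\T X_j\preceq Y_j^\T Y_j+4\theta\Id .
\]
The map $(Y_jc,\,2\sqrt\theta\,c)\mapsto rX_jc$, $c\in\R^2$, is therefore a real contraction. Extend it by zero on the orthogonal complement of its domain. This gives a real matrix $(\Gamma_j,\ \Gamma_j')$ of norm at most $1$ with $rX_j=\Gamma_jY_j+2\sqrt\theta\,\Gamma_j'$. Since $\Gamma_j'$ has two columns, $\|rX_j-\Gamma_jY_j\|_\Fro^2\le8\theta$, as required.

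Put $\Delta=\Gamma/r$ and $x'=\Delta Mx$. Then $\|x-x'\|\le\sqrt{8b\theta}/r\le\eps/2$. The matrix
\[
\widetilde M=M+M(x-x')\,x'^{\,*}/\|x'\|^2
\]
satisfies $\|\widetilde M-M\|\le\eps$ and $\Delta\widetilde Mx'=\Delta Mx=x'$. Thus $\mu_\BP(\widetilde M)\ge r$.

Return the largest level that passes, with its matrices $\widetilde M$ and $\Delta$. If no level passes, return $\nu=0$ and $\widetilde M=M$.
\end{proof}

\section{Lower bounds on the cost}\label{sec:hard}

In this section $M$ has rational real and imaginary parts, $\langle M\rangle$ is the bit length of the input, and algorithms are probabilistic Turing machines with bounded error. The \emph{randomized exponential time hypothesis} states that, for some $c_0>0$, no such algorithm decides 3-SAT with $m$ variables in time $O(2^{c_0m})$.

By the sparsification lemma \cite{IPZ01} and the standard reduction of linear size \cite{Sc78}, the hypothesis implies the same statement, with another constant, for one-in-three satisfiability with at most $m$ variables and $m$ clauses. In this problem each clause must contain exactly one true literal among its three. We group the variables as in the lower bounds for $k$-SUM in \cite{PW10}. Part (ii) below refines, in terms of the number of blocks, the known inapproximability of the real SSV \cite{Fu97}.

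\begin{theorem}\label{th:hard}
Assume the randomized exponential time hypothesis. There are $c>0$ and $b_0$ such that the following hold for every fixed $b\ge b_0$, even if the constants in the running times may depend on $b$.
\begin{enumerate}
\item[(i)] No algorithm approximates $\mu(M)$ within a factor $1+\eps$, for $b$ complex full blocks, in time $O\big((\langle M\rangle/\eps)^{cb}\big)$.
\item[(ii)] No algorithm decides whether $\mu(M)>0$, for $b$ repeated real scalar blocks, in time $O(\langle M\rangle^{cb})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take an instance of one-in-three satisfiability with at least one clause, and fix $k$. Put $q=2^{\lceil m/k\rceil}$, where $m$ is large enough that $q\ge k$. After adding dummy variables, split the variables into $k$ groups of size $\lceil m/k\rceil$. Number the assignments of each group $a=1,\dots,q$. Split the clauses into $k$ groups of at most the same size.

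Define an integer $0\le v_{ial}<q^2$ whose digits in base $4$ correspond to the clauses of group $l$. Each digit counts the literals of its clause that are made true by assignment $a$ of variable group $i$. Let $T_l$ be the integer in which all these digits equal $1$. No carries occur when one assignment is chosen in each group. Hence the instance is satisfiable if and only if there are $a_1,\dots,a_k$ with
\begin{equation}\label{eq:sum}
\sum_{i=1}^kv_{i a_i l}=T_l,\qquad l=1,\dots,k .
\end{equation}

\emph{Construction for (i).} Let $k=\lfloor b/10\rfloor$. For a complex vector $z$ with entries $\alpha$, $\beta_i$ and $z_{ia}$, consider the $5k$ equations
\begin{align}
|\alpha|^2&=\sum_a|z_{ia}|^2,&&i=1,\dots,k,\label{eq:h1}\\
|\beta_i+\zeta\alpha|^2&=\sum_a|a+\zeta|^2|z_{ia}|^2,&&i=1,\dots,k,\quad\zeta\in\{0,1,\iu\},\label{eq:h2}\\
T_l|\alpha|^2&=\sum_{i,a}v_{ial}|z_{ia}|^2,&&l=1,\dots,k .\label{eq:h3}
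\end{align}
Realize the integer weights by repeating rows, and pad with zero rows. The equations then take the form $\|B_jz\|^2=\|C_jz\|^2$, $j=1,\dots,5k$. The matrices $B_j$ and $C_j$ have Gaussian integer entries and the same number $q^{O(1)}$ of rows.

Stack all of them into one matrix $U$. By \eqref{eq:h1} and the case $\zeta=0$ of \eqref{eq:h2}, we have $\|z\|\le\|Uz\|\le q^{O(1)}\|z\|$. Let $P=U(U^*U)^{-1}U^*$, and let $\Sigma$ be the permutation that exchanges the positions of $B_j$ and $C_j$ for every $j$. Put $M=\Sigma P$, with $10k$ full blocks. Appending zero blocks brings their number to $b$ without changing $\mu$.

We have $\mu(M)\le\|M\|=1$. If \eqref{eq:sum} is solvable, take $\alpha=1$, $\beta_i=a_i$, $z_{ia_i}=1$, and all other entries zero. Then all equations hold, so $\varphi(Uz)=1$ and $\mu(M)=1$.

Conversely, let $\|x\|=1$ and $\varphi(x)\ge1-\sigma$, where $\sigma=q^{-C}$ and $C$ is a large absolute constant. Put $y=Mx$. The numbers $\|y_j\|^2-\|x_j\|^2$ are at least $-2\sigma\|x_j\|^2$ and have a nonpositive sum. Each of them thus has modulus at most $2\sigma$. Also $\|x-Px\|^2=1-\|y\|^2\le2\sigma$. Write $Px=Uz$. It follows that $z$ satisfies \eqref{eq:h1}--\eqref{eq:h3} with errors at most $5\sqrt\sigma$, and that $\|z\|\ge q^{-O(1)}$.

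Equation \eqref{eq:h1} and the case $\zeta=0$ of \eqref{eq:h2} give $\|z\|^2\le q^{O(1)}(|\alpha|^2+\sqrt\sigma)$. Hence $|\alpha|\ge q^{-O(1)}$. After division by $\alpha$, we have $\alpha=1$ and errors at most $\sigma'=q^{O(1)}\sqrt\sigma$.

Fix $i$ and put $p_a=|z_{ia}|^2$. Subtracting the case $\zeta=0$ of \eqref{eq:h2} from the other two, we find that, up to errors $O(\sigma')$,
\[
\sum_ap_a=1,\qquad \sum_aap_a=\Re\beta_i,\qquad \Im\beta_i=0,\qquad \sum_aa^2p_a=|\beta_i|^2 .
\]
In particular $|\beta_i|=O(q)$, and $\sum_ap_a|a-\beta_i|^2=O(q^2\sigma')$. At most one integer has distance less than $1/2$ from $\beta_i$. So all the weight, except $O(q^2\sigma')$, lies on one index $a_i$. By \eqref{eq:h3}, the two integers in \eqref{eq:sum} differ by $O(kq^4\sigma')$. This is less than $1$ for large $C$, so they are equal.

Thus $\mu(M)=1$ for satisfiable instances and $\mu(M)<1-\sigma$ otherwise. An approximation with $\eps=\sigma/3$ separates the two cases.

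\emph{Construction for (ii).} Let $k=b$, $v_{ia}=\sum_lq^{2(l-1)}v_{ial}$ and $T=\sum_lq^{2(l-1)}T_l>0$. Again there are no carries, so the polynomial
\[
\pi(\delta)=\sum_{i=1}^k\prod_{a=1}^q(\delta_i-v_{ia})^2+\Big(\sum_{i=1}^k\delta_i-T\Big)^2
\]
has a real zero if and only if \eqref{eq:sum} is solvable. Since $\pi(0)>0$, we can write $\pi/\pi(0)=1-\sum_j\gamma_j\pi_j$, with $q^{O(1)}$ nonconstant monomials $\pi_j$ of degree at most $2q$.

For each monomial take a separate directed path whose nodes are labeled by its factors. Let $A$ be the nilpotent matrix that maps each node to its successor. Let $u$ be the indicator vector of the first nodes. Let $w$ have the entry $\gamma_j$ at the last node of path $j$ and zeros elsewhere. If $\Delta$ is the diagonal matrix of the labels and $M=A+uw^\T$, then
\[
\det(\Id-\Delta M)=1-w^\T(\Id-\Delta A)^{-1}\Delta u=\pi(\delta)/\pi(0).
\]
Ordering the nodes by label gives $k$ repeated real scalar blocks. Hence $\mu(M)>0$ if and only if the instance is satisfiable.

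\emph{Running times.} Both constructions take time $q^{O(1)}$, and $\langle M\rangle$ and $1/\eps$ are $q^{O(1)}$, with absolute exponents. An algorithm as in (i) or (ii) would therefore decide the instance in time $2^{O(m/k)+O(cm)}$, up to a factor depending on $b$. For $c$ small and $b_0$ large, this contradicts the hypothesis.
\end{proof}

Part (i) excludes a running time $g(F)\,\eps^{-o(F)}\langle M\rangle^{O(1)}$ for any function $g$. By Remark~\ref{rem:bit}, the exponent $O(F)$ is attained in the same model of computation. Part (i) also excludes a running time $g(F)\,(\langle M\rangle\log(1/\eps))^{O(1)}$. Under the hypothesis, the dependence on $1/\eps$ thus cannot be made polylogarithmic while the exponent of the input size stays fixed.

\section*{Conclusions}

For a fixed number of complex blocks and a fixed relative accuracy, the structured singular value and a corresponding perturbation can be computed at a cost whose exponent in $n$ does not depend on the structure. For full blocks, the cost is that of a bounded number of eigenvalue decompositions, or of polylogarithmically many matrix-vector products. The first method certifies approximate global optimality, and the second supplies initial values for local methods with a proven probability of success. Mixed real/complex structures admit a cubic algorithm up to additive and backward errors. Under the randomized exponential time hypothesis, the linear growth of the exponent of $1/\eps$ is necessary. The best constant in this exponent, and the behavior of the random initial values with much coarser parameters than those required by the proofs, remain to be determined.

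\end{document}
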